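# A Short Proof of the Complexity Bound for QuickeNing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the complexity theorem of Lin, Mairal and Harchaoui for their Quasi-Newton meta-algorithm QuickeNing [6]. The proof (i) follows only the function values that the algorithm computes; (ii) uses no regularity of the Moreau-Yosida regularization and no estimate of the gradient error; (iii) obtains the outer convergence rate and the cost of the sub-problems from the same bound; (iv) improves the rate threshold from $\mu/(4(\mu+\kappa))$ to $\mu/(3(\mu+\kappa))$. Its main step is a single application of the definition of strong convexity.

## 1 Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)\triangleq f_0(x)+\psi(x)\Big\},\tag{1}$$

where $f_0$ is convex with $L$-Lipschitz gradient, $\psi$ is closed and convex, and $f$ is $\mu$-strongly convex with minimizer $x^*$ and minimum $f^*$. QuickeNing [6] takes L-BFGS steps on the Moreau-Yosida regularization $F$ of $f$, and estimates the gradients of $F$ by running a method $\mathcal M$ on proximal sub-problems. Its main guarantee [6, Proposition 2] has two parts: the objective values converge linearly, and each sub-problem costs a bounded number of iterations of $\mathcal M$.

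This guarantee is stated in [6] without proof, and the argument is described there as a significant modification of the analysis of Catalyst [5]. The long version of that work, in its final form [7], studies a variant with a line search and a relative stopping criterion, viewed as an inexact gradient method on $F$. That route requires (i) the differentiability and strong convexity of $F$; (ii) error bounds between the computed quantities and their exact counterparts; (iii) a conversion of the rate for $F$ into a rate for $f$; (iv) warm-start estimates based on the smoothness of $f_0$. Our comparison refers to this final version; we have not consulted the earlier preprint versions.

Our contribution is a proof for the original algorithm of [6] that needs none of these four ingredients. More precisely, we show that the decrease demanded by the acceptance test is, up to the tolerance, at least a fixed fraction of the gap between the *computed* value and $f^*$. This gap therefore contracts. It also dominates the objective error and, up to a constant, the initial error of the next sub-problems, which gives both parts of the theorem.

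Several ideas come from earlier work. Testing a proximal problem on a segment that ends at $x^*$ is a device used by Nesterov [8] and by Frostig et al. [2, Lemma 2.7], whose argument is the closest to ours. Their segment starts at the center of the sub-problem, whereas ours starts at its inexact solution. An inequality similar to our Lemma 1, with other constants, also follows from the analysis of the accelerated scheme in [2], which goes through the exact proximal point. Lemma 2 adapts an argument of Gower et al. [4, Lemma 1] to the skipping rule of [6]. Restarting $\mathcal M$ at the previous solution is done in Catalyst [5]. For earlier Quasi-Newton methods on $F$, see [1, 3].

## 2 The Moreau-Yosida Regularization and its Inexact Evaluation

For $\kappa>0$, write

$$h_x(z)\triangleq f(z)+\frac\kappa2\|z-x\|^2,\qquad F(x)\triangleq\min_z h_x(z),\qquad q\triangleq\frac{\mu}{\mu+\kappa}.\tag{2}$$

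All we need to know about $F$ is that $f^*\le F(x)\le h_x(w)$ for every $w$, which is clear from the definition.

**Lemma 1 (The computed gradient controls the computed value)**
*If $h_x(z)\le F(x)+\varepsilon$ and $g=\kappa(x-z)$, then*

$$\frac q3\big(h_x(z)-f^*\big)\le\frac1{4\kappa}\|g\|^2+\varepsilon.\tag{3}$$

*Proof.* Let $\theta=\mu/(\mu+3\kappa)$ and $w=z+\theta(x^*-z)$. Strong convexity and the inequality $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$ give

$$
\begin{aligned}
f(w)&\le f(z)-\theta\big(f(z)-f^*\big)-\frac{\mu\theta(1-\theta)}2\|x^*-z\|^2,\\
\frac\kappa2\|w-x\|^2&\le\frac\kappa2\|z-x\|^2+\frac1{4\kappa}\|g\|^2+\frac{3\kappa\theta^2}2\|x^*-z\|^2.
\end{aligned}
$$

Add the two lines. The last terms cancel because $\mu(1-\theta)=3\kappa\theta$, and thus

$$h_x(z)-\varepsilon\le h_x(w)\le h_x(z)-\theta\big(f(z)-f^*\big)+\frac1{4\kappa}\|g\|^2.$$

If $r$ denotes the right-hand side of (3), this reads $f(z)-f^*\le r/\theta$. Hence

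$$h_x(z)-f^*=f(z)-f^*+\frac1{2\kappa}\|g\|^2\le\Big(\frac1\theta+2\Big)r=\frac{3r}q.\qquad\blacksquare$$

## 3 The QuickeNing Algorithm and a Short Convergence Analysis

We first restate the method of [6]. Its parameters are $\kappa>0$, decreasing tolerances $(\varepsilon_k)_{k\ge0}$, a memory size $l$, and constants $0<c_1,c_2\le1$. To *evaluate $x$ with accuracy $\varepsilon$* means to run $\mathcal M$ on $h_x$ until it finds $z$ with $h_x(z)\le F(x)+\varepsilon$, and to return the triple $\big(\kappa(x-z),\,h_x(z),\,z\big)$.

**Algorithm 1** QuickeNing [6, Algorithms 1–3]

Evaluate $x_0$ with accuracy $\varepsilon_0$ to get $(g_0,F_0,z_0)$. Start with an empty list of pairs and $H_0=I/\kappa$. For $k=0,1,\dots$:

1. Evaluate $x_{\rm test}=x_k-H_kg_k$ with accuracy $\varepsilon_{k+1}$ to get $(g_{\rm test},F_{\rm test},z_{\rm test})$.
2. If $F_{\rm test}\le F_k-\frac1{4\kappa}\|g_k\|^2+\varepsilon_k$, set $x_{k+1}=x_{\rm test}$. Otherwise, set $x_{k+1}=z_k$ and evaluate it with accuracy $\varepsilon_{k+1}$. In both cases, $(g_{k+1},F_{k+1},z_{k+1})$ is the triple obtained at $x_{k+1}$.
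3. Append $(s,y)=(x_{k+1}-x_k,\ g_{k+1}-g_k)$ to the list if
$$c_1q\kappa\|s\|^2\le y^Ts\quad\text{and}\quad\frac{c_2}\kappa\|y\|^2\le y^Ts.\tag{4}$$
Keep only the $l$ most recent pairs.
4. Form $H_{k+1}$ from $H_0$ by applying, for each listed pair in turn, the BFGS update [9]
$$H\mapsto V^THV+\frac{ss^T}{y^Ts},\qquad V=I-\frac{ys^T}{y^Ts}.\tag{5}$$

The constants $q\kappa$ and $\kappa$ in (4) are called $\mu_F$ and $L_F$ in [6]. The trivial pair $s=y=0$, for which (5) is undefined, is ignored. Every other pair satisfying (4) has $y^Ts>0$.

**On the role of the L-BFGS matrix.** The convergence rate will hold for arbitrary matrices $H_k$. The next bound serves only to keep $x_{\rm test}$ close enough to $z_k$ for its sub-problem to be cheap.

**Lemma 2 (Boundedness of the L-BFGS matrices)**
*Let $\gamma=1/(c_1c_2q)$ and $\Lambda=(5\gamma)^l$. Then $\|\kappa H_k-I\|\le\Lambda$ in operator norm for all $k$.*

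*Proof.* By (4), each listed pair satisfies $\kappa\|s\|^2\le\gamma\,y^Ts$ and $\|s\|\|y\|\le\sqrt\gamma\,y^Ts$. As $\gamma\ge1$, it follows that $\|V\|^2\le(1+\sqrt\gamma)^2\le4\gamma$. So if $0\preceq\kappa H\preceq\lambda I$ with $\lambda\ge1$, the same holds after (5) with $\lambda$ replaced by $4\gamma\lambda+\gamma\le5\gamma\lambda$. At most $l$ updates are applied to $\kappa H_0=I$. Hence $0\preceq\kappa H_k\preceq\Lambda I$, which implies the claim. $\blacksquare$

**On the initialization of $\mathcal M$.** The statement in [6] does not specify the starting point $w_0$ of $\mathcal M$, but a warm start is needed because $\varepsilon_k\to0$. We take $w_0=x_0$ for the initial evaluation and $w_0=z_k$ for the evaluations of iteration $k$. Section 4 shows that the warm starts of [7] work as well.

**Proposition 3 (Complexity of QuickeNing for $\mu$-strongly convex $f$)**
*Suppose that there are $A\ge1$ and $0<\tau_{\mathcal M}\le1$ such that, on each sub-problem, the iterates of $\mathcal M$ satisfy*

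$$h_x(w_t)-F(x)\le A(1-\tau_{\mathcal M})^t\big(h_x(w_0)-F(x)\big).\tag{6}$$

*Let $\varepsilon_k=C(1-\rho)^{k+1}/3$, where $C\ge f(x_0)-f^*$ and $0<\rho<q/3$. Then, for all $k\ge0$,*

$$f(z_k)-f^*\le\frac{C(1-\rho)^{k+2}}{q/3-\rho},\tag{7}$$

*and every sub-problem, including those of rejected trial points, reaches its required accuracy within*

$$T_{\mathcal M}=\Big\lceil\frac{\log(AR)}{\tau_{\mathcal M}}\Big\rceil\ \text{ iterations of }\mathcal M,\qquad\text{where }R=\frac{3\Lambda^2}{q/3-\rho}.\tag{8}$$

*Proof.* Write $\eta=q/3-\rho$ and

$$\Delta_k\triangleq F_k-f^*=f(z_k)-f^*+\frac\kappa2\|z_k-x_k\|^2.$$

*Outer loop.* Every iteration satisfies $F_{k+1}\le F_k-\frac1{4\kappa}\|g_k\|^2+\varepsilon_k$. For an accepted step, this is the test itself. For a rejected step, $x_{k+1}=z_k$, so

$$F_{k+1}\le h_{z_k}(z_k)+\varepsilon_{k+1}=f(z_k)+\varepsilon_{k+1}=F_k-\frac1{2\kappa}\|g_k\|^2+\varepsilon_{k+1}.$$

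Lemma 1, applied to $(x_k,z_k,\varepsilon_k)$, then gives

$$\Delta_{k+1}\le(1-q/3)\Delta_k+2\varepsilon_k.$$

We claim that $\Delta_k\le2\varepsilon_k/\eta$. Since $\eta\le(1-\rho)/3$, we have $C\le\varepsilon_0/\eta$, and so $\Delta_0\le f(x_0)-f^*+\varepsilon_0\le2C\le2\varepsilon_0/\eta$. If the claim holds at $k$, then $\Delta_{k+1}\le(1-q/3+\eta)\,2\varepsilon_k/\eta=2\varepsilon_{k+1}/\eta$, which completes the induction. As $\rho<1/3$, we obtain

$$f(z_k)-f^*\le\Delta_k\le\frac{2\varepsilon_k}\eta\le\frac{3\varepsilon_{k+1}}\eta,\tag{9}$$

which is (7).

*Inner loop.* A point $x$ evaluated at iteration $k$ is either $z_k$ or $x_{\rm test}$, and $z_k-x_{\rm test}=(\kappa H_k-I)(x_k-z_k)$. In both cases $\|z_k-x\|\le\Lambda\|z_k-x_k\|$ by Lemma 2. Hence, by (9),

$$h_x(z_k)-f^*\le\Lambda^2\Delta_k\le R\,\varepsilon_{k+1}.$$

For the initial evaluation, $h_{x_0}(x_0)-f^*\le C\le R\,\varepsilon_0$. Since $F(x)\ge f^*$, each sub-problem with tolerance $\varepsilon$ starts with an error of at most $R\varepsilon$. By (6), its error after $T_{\mathcal M}$ iterations is at most $Ae^{-\tau_{\mathcal M}T_{\mathcal M}}R\varepsilon\le\varepsilon$. $\blacksquare$

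**Recovering the original statement.** Proposition 2 of [6] assumes $\rho<q/4$. There, $\rho>0$ because the tolerances decrease, and $A\ge1$ is no restriction because $A$ can be enlarged. In this range, (7) implies the original bound

$$f(z_k)-f^*\le C(1-\rho)^{k+2}\Big/\Big(\frac{\mu}{4(\mu+\kappa)}-\rho\Big).$$

Moreover $q/3-\rho>q/12$, so (8) gives

$$T_{\mathcal M}\le\left\lceil\frac1{\tau_{\mathcal M}}\left(\log\frac{36A(\mu+\kappa)}\mu+2l\log\frac{5(\mu+\kappa)}{c_1c_2\,\mu}\right)\right\rceil=\tilde O(1/\tau_{\mathcal M}),$$

where $A,l,c_1,c_2$ are fixed constants of the two methods. The factor multiplying $1/\tau_{\mathcal M}$ involves none of $k$, $d$, $C$ and $\rho$.

## 4 Other Warm Starts and Inner Methods

The proof is complete, and it did not use the smoothness of $f_0$. We now use smoothness to treat the variations mentioned in [6, 7]. None of them affects (7), whose proof does not depend on how the sub-problems are solved. Fix a sub-problem $h_x$ with tolerance $\varepsilon$, and let $u$ be the starting point chosen in Section 3. We showed that $h_x(u)-f^*\le R\varepsilon$.

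**Starting from the center of the sub-problem.** For composite objectives, [7] takes for $w_0$ the minimizer of

$$m(w)=f_0(x)+\nabla f_0(x)^T(w-x)+\psi(w)+\frac{L+\kappa}2\|w-x\|^2.$$

Since $h_x\le m\le f+\frac{L+\kappa}2\|\cdot-x\|^2$,

$$h_x(w_0)-f^*\le m(u)-f^*\le(1+L/\kappa)\big(h_x(u)-f^*\big).$$

When $\psi=0$, the choice in [7] is $w_0=x$. If $p$ minimizes the $(L+\kappa)$-smooth function $h_x$, then

$$h_x(x)-F(x)\le\frac{L+\kappa}2\|x-p\|^2\le(1+L/\kappa)\big(F(x)-f^*\big)\le(1+L/\kappa)\big(h_x(u)-f^*\big).$$

In both cases, (8) holds with $R$ multiplied by $1+L/\kappa$.

**Handling dual certificates.** Suppose that $\mathcal M$ maintains lower bounds $b_t\le F(x)$ and that, instead of (6),

$$h_x(w_t)-b_t\le A(1-\tau_{\mathcal M})^t\big(h_x(w_0)-b_0\big).$$

Let $\ell$ be the function $h_x$ with $f_0$ linearized at $u$, and let $v$ be its minimizer. Initialize with $w_0=u$ and $b_0\ge\ell(v)$. The function $\ell$ is $\kappa$-strongly convex, $\ell(u)=h_x(u)$, and $h_x\le\ell+\frac L2\|\cdot-u\|^2$. With $\theta=\kappa/(L+\kappa)$, the quadratic terms cancel as in Lemma 1, leaving

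$$F(x)\le h_x\big(u+\theta(v-u)\big)\le h_x(u)-\theta\big(h_x(u)-\ell(v)\big).$$

Thus $h_x(w_0)-b_0\le(1+L/\kappa)R\varepsilon$, and (8) again holds with $R$ multiplied by $1+L/\kappa$.

**Handling randomized methods.** Suppose that (6) holds in expectation given the past, and stop $\mathcal M$ at the first iteration $N$ that reaches the tolerance $\varepsilon>0$. The bound $R\varepsilon$ on the initial error holds along every trajectory. As in [5], Markov's inequality gives $\mathbb P(N>t)\le\min\{1,AR(1-\tau_{\mathcal M})^t\}$. Summing over $t\ge0$ yields $\mathbb E[N]\le T_{\mathcal M}+1/\tau_{\mathcal M}$.
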